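# Escaping Trajectories of Semialgebraic Vector Fields and Their Asymptotic Directions, with Application to Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a continuous semialgebraic vector field on $\mathbb{R}^k$ has either a zero or a non-oscillating trajectory which escapes to infinity with asymptotic directions of all orders. No monotonicity, gradient structure or genericity is assumed. The result extends to closed semialgebraic $C^2$ submanifolds of nonzero Euler characteristic and, under linear growth, to semialgebraic variational inequalities on closed convex sets. The proof combines a convex separation argument with the theorem of Aschenbrenner, van den Dries and van der Hoeven on maximal Hardy fields. As an application, every isolated zero of a real analytic vector field in odd dimension is the limit, in forward or backward time, of a nonconstant trajectory with a limiting direction.

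*Keywords:* Higher-order asymptotic directions, noncoercive equilibrium problems, Hardy fields, non-oscillating trajectories, instability

*Mathematics Subject Classification:* 49J53, 34A60, 34C08, 12H05, 34D20

## 1. Introduction

Existence theorems on unbounded sets usually take the form of an alternative: either the problem has a solution, or something goes to infinity. Asymptotic analysis describes the second case precisely enough to exclude it (see [1], [5], [6]). First-order directions are often too coarse for this; they do not distinguish the graph of the logarithm from a ray. Hadjisavvas and Luc [17] therefore introduced second-order asymptotic directions. Directions of all orders appear in the astral space of Dudík, Schapire and Telgarsky [16].

For an equation $V(x)=0$, or a variational inequality, the natural object to follow is a trajectory of the process $x'=V(x)$. Two difficulties arise. A vector field on $\mathbb{R}^3$ may have no zero although all its trajectories are bounded [18], [21]. Moreover, an escaping trajectory may spiral, even when $V$ is affine, so that its directions exist only along subsequences.

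The results known to us in arbitrary dimension require special structure. Gradient trajectories of definable $C^1$ functions have limiting directions [15] and do not oscillate [24]. In discrete time, a rational polyhedral relation with an infinite trajectory has an exponential-polynomial one [19]. For generic polynomial fields with bounded forward trajectories, the indices of the zeros add up to $(-1)^k$ [14]. Our aim is to show that continuity and semialgebraicity suffice: if such a field on $\mathbb{R}^k$ has no zero, then at least one trajectory escapes, does not oscillate, and has asymptotic directions of all orders.

The paper is organized as follows. Section 2 recalls asymptotic directions and Hardy fields. It also states the one deep result that we use, due to Aschenbrenner, van den Dries and van der Hoeven [3], [4]. Section 3 contains the main new step. If a semialgebraic system has no Hardy field solution in a compact set, then its right-hand side is separated from the derivation by a semialgebraic map with convex values. This makes degree theory available.

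In Section 4 we derive the alternative above and its versions for manifolds, inclusions and variational inequalities. These results are, for systems, a Brouwer-type counterpart of the scalar intermediate value theorem of [4]. Section 5 treats isolated zeros of analytic fields. There we extend a theorem of Brunella [11] from dimension three to all odd dimensions, and prove the analytic case of the instability conjecture discussed by Kozlov and Treschev [20].

## 2. Asymptotic directions and Hardy curves

Let $A\subseteq\mathbb{R}^k$ be nonempty. Following [17], $R'(A)$ is the set of limits of $a_n/s_n$, and $R''(A;u)$ is the set of limits of
$$\frac{a_n}{s_n}-t_nu,$$
where $a_n\in A$ and $s_n,t_n\to\infty$. For $u\neq0$, the cone $R^\nu(A;u)$ of canonic directions consists of the elements of $R''(A;u)$ orthogonal to $u$ [17, Proposition 2.8].

**Definition 2.1.** A curve $x:[t_0,T)\to\mathbb{R}^k$, with $T\le\infty$, *escapes with asymptotic directions of all orders* if, as $t\to T$,
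$$x(t)=\alpha_1(t)u_1+\dots+\alpha_m(t)u_m+w+o(1), \tag{1}$$
where $m\ge1$, the vectors $u_i$ are orthonormal, $w\in\mathbb{R}^k$, $\alpha_i\to\infty$ and $\alpha_{i+1}/\alpha_i\to0$. The curve is *non-oscillating* if, for every semialgebraic set $S$, it is eventually inside $S$ or eventually outside $S$.

Neither property depends on the parametrization. A *trajectory* of a vector field $V$ is a $C^1$ solution of $x'=V(x)$.

A *Hardy field* is a field of germs at $+\infty$ of real functions which is closed under differentiation. Throughout, $H$ is a fixed maximal Hardy field, ordered by eventual sign. It is real closed, contains $\mathbb{R}$ and the germ $t$, and is closed under primitives, exponentials and logarithms of positive elements. Every element is eventually monotone (see [3], [23]). We write $H_\infty$ for the set of elements tending to $+\infty$. The following properties will be used.

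(H1) If $b\in H_\infty$, then $b'>0$. If $f\in H$ is a bounded germ, then $f$ converges and $f'\to0$.

(H2) Let $f,g\in H$ with $g\ne0$. If $|g|\to\infty$, or if $f,g\to0$, then $\lim f'/g'=\lim f/g$.

(H3) For every $c>0$ in $H$ there is $c_1\in H$ such that $|f|\le c$ implies $|f'|\le c_1$. For every $\varepsilon>0$ in $H$ there is $\eta>0$ in $H$ such that $|f|\le\eta$ implies $|f'|\le\varepsilon$.

Property (H2) is l'Hôpital's rule. It gives (H3), with $c_1=2(c+t)'$ and $\eta(t)=\int_t^\infty\min\{\varepsilon(s)/2,s^{-2}\}\,ds$.

A semialgebraic set $X\subseteq H^n$ is described by polynomials with finitely many coefficients in $H$. Evaluating these at a large real number $t$ gives a set $X_t\subseteq\mathbb{R}^n$. The same notation is used for maps. The description also defines a set $X(L)$ over any real closed field $L\supseteq H$. Quantifier elimination [7] yields the next property.

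(H4) A first-order statement about ordered fields, with parameters in $H$, holds in $H$ if and only if it holds in $\mathbb{R}$ for all large $t$, and if and only if it holds in $L$.

We call $X$ *compact* if it is closed and bounded in norm by an element of $H$. This means that $X_t$ is compact for all large $t$. The sets $X_t$ may grow with $t$.

Elements of $H^k$ are called *Hardy curves*. They are non-oscillating, because every polynomial has an eventually constant sign along them. A Hardy curve $y$ belongs to $X$ exactly when $y(t)\in X_t$ for large $t$.

**Proposition 2.2.** *Let $y$ be a Hardy curve with $\|y\|\to\infty$. Then $y$ has an expansion (1) with $\alpha_i\in H$, and $y'/\|y'\|\to u_1$. Its image $\Gamma=y([t_0,\infty))$, for large $t_0$, satisfies*
$$R'(\Gamma)=\mathbb{R}_+\{u_1\},\qquad R''(\Gamma;u_1)=\mathbb{R}\{u_1\}+\mathbb{R}_+\{u_2\},\qquad R^\nu(\Gamma;u_1)=\mathbb{R}_+\{u_2\},$$
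*where $u_2=0$ if $m=1$.*

*Proof.* By (H1), $y/\|y\|$ has a limit $u_1$. Set $\alpha_1=\langle y,u_1\rangle$. The Hardy curve $y-\alpha_1u_1$ is orthogonal to $u_1$ and is $o(\alpha_1)$. Either it converges, or its norm tends to infinity and we repeat the construction. This gives (1) in at most $k$ steps. By (H2), $y'/\alpha_1'\to u_1$.

The formula for $R'(\Gamma)$ is clear. Suppose that $y(\tau_n)/s_n-t_nu_1\to v$ with $s_n,t_n\to\infty$. Then $\tau_n\to\infty$, and (1) shows that the component of $v$ orthogonal to $u_1$ lies in $\mathbb{R}_+\{u_2\}$. Conversely, if $m\ge2$, the choice $\tau_n=n$, $s_n=\alpha_2(n)$, $t_n=\alpha_1(n)/\alpha_2(n)$ gives $v=u_2$. It remains to recall that $R''(\Gamma;u_1)$ is a nonempty closed cone, invariant under adding $\mathbb{R}\{u_1\}$ [17, Proposition 2.2]. □

We now state the result on which our proofs rest.

**Theorem 2.3 ([2], [3], [4]).** *Let $L$ be an ordered differential field extending $H$. Assume that $L$ has a convex subring $O$, with maximal ideal $\mathfrak m$, such that*

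*(i) $O\cap H$ is the ring of bounded germs;*

*(ii) $z'>0$ whenever $z>O$;*

*(iii) $f'g/g'\in\mathfrak m$ whenever $f\in O$ and $0\neq g\in\mathfrak m$.*

*Then every finite system of polynomial equations and inequalities in $(y,y')$, with coefficients in $H$, which has a solution $y\in L^k$ has a solution in $H^k$.*

In the terminology of these works, $L$ is a pre-$H$-field extension of $H$. It embeds in an $H$-field [2], and hence in an $H$-closed field. The theory of $H$-closed fields is model complete [3, Chapter 16], and maximal Hardy fields are $H$-closed [4]. These facts together give the statement.

The three hypotheses follow from a single condition which is linear in the derivation.

**Corollary 2.4.** *The conclusion of Theorem 2.3 holds for every ordered differential field $L$ extending $H$ in which*
$$z\in L,\quad b\in H_\infty,\quad z>b\quad\Longrightarrow\quad z'\ge0. \tag{2}$$

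*Proof.* Set $O=\{f\in L:|f|<b\text{ for all }b\in H_\infty\}$. This is a convex subring, since $H_\infty$ is closed under $b\mapsto b/2$ and $b\mapsto\sqrt b$. Condition (i) is clear.

If $z>O$, then $z\ge b$ for some $b\in H_\infty$. Applying (2) to $z-b/2>b/4$ gives $z'\ge b'/2>0$. This is (ii).

Let $f\in O$ and $0\ne g\in\mathfrak m$. For $c\in H_\infty$ we have $c\pm f>c/2$, so $|f'|\le c'$. The element $G=1/|g|$ satisfies $G\ge b$ for some $b\in H_\infty$. Applying (2) to $G^2/b>b/2$ gives $2G'/G\ge b'/b$. With $c=\log\log b$ we obtain
$$\left|\frac{f'g}{g'}\right|=\frac{|f'|}{G'/G}\le\frac{2}{\log b}.$$
The right-hand side belongs to $\mathfrak m$, which proves (iii). □

## 3. A separation theorem

Valuations compatible with a derivation are a known way to represent trajectories (see [12]). Our observation is that, at a given point, the velocities allowed by (2) form a convex set.

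We need a standard way of taking limits. Let $\mathcal U$ be an ultrafilter on a set $I$ and let $H^*=H^I/\mathcal U$ be the ultrapower. Let $\mathcal R$ be the ring of elements of $H^*$ bounded in absolute value by an element of $H$. Its maximal ideal $\mathfrak n$ consists of the elements smaller in absolute value than every positive element of $H$. The residue field $\widehat H=\mathcal R/\mathfrak n$ is a real closed extension of $H$. Each of its positive elements lies between two positive elements of $H$.

A family $(a_i)_{i\in I}$ in $H^n$ which is bounded by one element of $H$ defines a point $a\in\widehat H^n$, called its *limit*. For every closed semialgebraic set $Z\subseteq H^n$,
$$\{i:a_i\in Z\}\in\mathcal U\quad\Longrightarrow\quad a\in Z(\widehat H). \tag{3}$$
Indeed, $Z$ is a finite union of sets given by non-strict polynomial inequalities [7, Theorem 2.7.2], and these inequalities pass to the residue field.

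**Theorem 3.1.** *Let $X\subseteq H^k$ be a compact semialgebraic set and let $V:X\to H^k$ be continuous and semialgebraic. Exactly one of the following assertions holds.*

*(i) There is $y\in X$ with $y'=V(y)$.*

*(ii) There is a compact semialgebraic set $D\subseteq X\times H^k$, with convex sections $D(y)=\{v:(y,v)\in D\}$, such that*
$$y'\in D(y)\quad\text{and}\quad V(y)\notin D(y)\qquad\text{for every }y\in X.$$

*Proof.* The two assertions exclude each other. We assume that (ii) fails and prove (i).

*Step 1: convex constraints on velocities.* Let $P\in H[Y_1,\dots,Y_k,Z]$, and let $P^\partial$ be obtained by differentiating its coefficients. For $b\in H_\infty$, let $D_{P,b}$ be the set of pairs $(y,v)\in H^k\times H^k$ such that, for every $z$,
$$z>b,\quad P(y,z)=0,\quad \partial_ZP(y,z)>0\quad\Longrightarrow\quad P^\partial(y,z)+\langle\nabla_YP(y,z),v\rangle\le0. \tag{4}$$
This set is semialgebraic. It is closed, because a simple root $z$ violating (4) persists under small changes of $(y,v)$. Its sections are convex, since the last inequality is affine in $v$.

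The set $D_{P,b}$ contains $(y,y')$ for every $y\in H^k$. To see this, differentiate $P(y,z)=0$:
$$P^\partial(y,z)+\langle\nabla_YP(y,z),y'\rangle=-\partial_ZP(y,z)\,z'. \tag{5}$$
If $z>b$, then $z'>0$ by (H1), so (4) holds.

*Step 2: a point satisfying all constraints.* By (H3) there is $c_1\in H$ with $\|y'\|\le c_1$ for all $y\in X$. For a finite set $J$ of pairs $(P,b)$, put
$$D_J=\{(y,v):y\in X,\ \|v\|\le c_1\}\cap\bigcap_{(P,b)\in J}D_{P,b}.$$
Since (ii) fails, there is $y_J\in X$ with $(y_J,V(y_J))\in D_J$.

Choose an ultrafilter on the collection of all $J$ which contains $\{J:(P,b)\in J\}$ for each pair $(P,b)$. Let $(p,v)$ be the limit of $(y_J,V(y_J))$. By (3),
$$p\in X(\widehat H),\qquad v=V(p),\qquad (p,v)\in D_{P,b}(\widehat H)\quad\text{for all }(P,b).$$
Let $L$ be the real closure of $H(p)$ in $\widehat H$. Since $V$ is a semialgebraic map, (H4) gives $v\in L^k$. The implication (4) holds at $(p,v)$ for all $z\in L$ and all $(P,b)$.

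*Step 3: a derivation on $L$.* For $Q\in H[Y]$ define
$$\delta Q=Q^\partial(p)+\langle\nabla Q(p),v\rangle.$$
We claim that $Q(p)=0$ implies $\delta Q=0$. Let $c\in H$, and apply (4) with $P=Z-2t-cQ(Y)$, $b=t$ and $z=2t$. It gives $-2-c\,\delta Q\le0$. If $\delta Q$ were nonzero, $|\delta Q|$ would exceed a positive element of $H$, and some $c\in H$ would violate this inequality. This proves the claim.

Thus $\delta$ induces a derivation $H[p]\to L$ extending that of $H$. It extends to the fraction field $H(p)$ and then to the algebraic extension $L$. In this way $L$ becomes an ordered differential field extending $H$, and $p'=V(p)$.

*Step 4: return to $H$.* Let $z\in L$ and $b\in H_\infty$ with $z>b$. The element $z$ is a simple root of its minimal polynomial over $H(p)$. Clearing denominators and changing sign if necessary, we find $P\in H[Y,Z]$ with $P(p,z)=0$ and $\partial_ZP(p,z)>0$. Identity (5) holds in $L$ with $y=p$, and together with (4) it yields $z'\ge0$.

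Hence $L$ satisfies (2). The semialgebraic conditions $y\in X$, $y'=V(y)$ have the solution $p$ in $L^k$. By Corollary 2.4 they have a solution in $H^k$. □

The next corollary passes to ordinary vector fields. The argument by separation and partition of unity goes back to Browder [10].

**Corollary 3.2.** *Let $X$ and $V$ be as in Theorem 3.1, and assume that $y'=V(y)$ has no solution in $X$. Let $E\subseteq H^k\times H^k$ be a semialgebraic set containing $(y,y')$ for all $y\in X$. Then for every large $t$ there is a continuous map $W:X_t\to\mathbb{R}^k$ with the following property: for each $x\in X_t$ there is $v$ such that*
$$(x,v)\in E_t\quad\text{and}\quad\langle W(x),V_t(x)-v\rangle>0. \tag{6}$$

*Proof.* Take $D$ from Theorem 3.1(ii) and fix a large $t$. By (H4), $D_t$ is compact and $V_t$ is continuous. Also by (H4), each section $D_t(x)$ is convex, misses $V_t(x)$, and contains some $v$ with $(x,v)\in E_t$.

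For $x_0\in X_t$, strict separation gives $w$ with $\langle w,V_t(x_0)-v\rangle>0$ for all $v\in D_t(x_0)$. By compactness of $D_t$, the same $w$ works at all points near $x_0$. A partition of unity gives a continuous $W$ with $\langle W(x),V_t(x)-v\rangle>0$ for all $(x,v)\in D_t$. □

Inclusions can be reduced to equations. The first assertion below is a semialgebraic form of Cellina's approximation theorem [13].

**Proposition 3.3.** *Let $F:X\rightrightarrows H^k$ have nonempty convex values and a compact semialgebraic graph $G$.*

*(i) For every $\varepsilon>0$ in $H$ there is a continuous semialgebraic map $V:X\to\operatorname{conv}F(X)$ whose graph lies within distance $\varepsilon$ of $G$.*

*(ii) If for every $\varepsilon>0$ in $H$ there is $y_\varepsilon\in H^k$ with $d((y_\varepsilon,y_\varepsilon'),G)\le\varepsilon$, then there is $y\in X$ with $y'\in F(y)$.*

*Proof.* For (i), we first work over $\mathbb{R}$. Given $N>0$ and $x\in X$, minimize
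$$N\int\|x-z\|\,d\mu(z,w)+\Big\|\int w\,d\mu(z,w)\Big\|^2$$
over probability measures $\mu$ on $G$. By strict convexity, all minimizers have the same barycenter $V_N(x)=\int w\,d\mu$. Weak compactness and this uniqueness show that $V_N$ is continuous. By Carathéodory's theorem, $k+2$ atoms suffice. Hence $V_N$ is defined by one first-order formula in $N$ and the parameters of $G$.

Comparison with a Dirac measure shows that $\int\|x-z\|\,d\mu=O(1/N)$ for minimizers, uniformly in $x$. So if $N\to\infty$ and $x_N\to x$, every weak limit of minimizers is carried by $\{x\}\times F(x)$. As $F(x)$ is convex, all cluster points of $(x_N,V_N(x_N))$ lie in $G$. Therefore, for every $\varepsilon>0$, some $V_N$ has the required properties. This is a first-order statement, and (H4) transfers it to $H$.

For (ii), choose an ultrafilter on the interval $(0,1]$ of $H$ containing all its subintervals $(0,\varepsilon]$. By (H3), the derivation of $H^*$ preserves $\mathcal R$ and $\mathfrak n$. It induces a derivation on $\widehat H$, which satisfies (2) by (H1).

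Let $p$ be the limit of $(y_\varepsilon)$. Then $p'$ is the limit of $(y'_\varepsilon)$. By (3), the distance from $(p,p')$ to $G(\widehat H)$ is at most every positive element of $H$, so it is zero. Corollary 2.4 completes the proof. □

## 4. Equilibria and escaping trajectories

We write $\chi(M)$ for the alternating sum of the Betti numbers of $M$. Submanifolds are understood to have no boundary. In the first theorem the field may depend on time through coefficients in $H$.

**Theorem 4.1.** *Let $M$ be a semialgebraic $C^2$ submanifold which is a closed subset of $\mathbb{R}^k$, with $\chi(M)\ne0$. Let $\rho\in H_\infty$ and $X=\{x\in M(H):\|x\|\le\rho\}$. Let $V:X\to H^k$ be continuous, semialgebraic and tangent to $M$, with*
$$\langle V(x),x\rangle<\rho\rho'\qquad\text{whenever }x\in X,\ \|x\|=\rho. \tag{7}$$
*Then there is a Hardy curve $y\in X$ with $y'=V(y)$.*

*Proof.* Suppose not. Let $E$ be the set of pairs $(x,v)$ such that $x\in X$, $v$ is tangent to $M$ at $x$, and $\langle v,x\rangle=\rho\rho'$ if $\|x\|=\rho$. It contains $(y,y')$ for all $y\in X$. Take a large $t$ and the map $W$ of Corollary 3.2.

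The function $\|x\|^2$ is proper on $M$ and has finitely many critical values, by the semialgebraic Sard theorem. So for large $t$ the set $X_t$ is a compact manifold, with possibly empty boundary, and a deformation retract of $M$.

Let $W^T$ be the tangential component of $W$. The vector $V_t(x)-v$ in (6) is tangent, so $\langle W^T(x),V_t(x)-v\rangle>0$. In particular $W^T$ has no zero. At a boundary point, the tangential component $x^T$ of $x$ is an outward normal, and (7) gives $\langle x^T,V_t(x)-v\rangle<0$. Hence $W^T(x)$ is not a positive multiple of $x^T$.

It follows that the segment joining $-W^T(x)$ to $x^T$ avoids zero on the boundary. Using these segments in a collar, we deform $-W^T$ into a continuous tangent field without zeros which points outward. The Poincaré–Hopf theorem gives $\chi(M)=\chi(X_t)=0$, a contradiction. □

For autonomous fields no growth condition is needed.

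**Theorem 4.2.** *Let $M\subseteq\mathbb{R}^k$ be a semialgebraic $C^2$ submanifold with $\chi(M)\ne0$, and let $V$ be a continuous semialgebraic tangent field on $M$ without zeros. Then $V$ has a non-oscillating trajectory which eventually leaves every compact subset of $M$. If $M$ is closed, in particular if $M=\mathbb{R}^k$, this trajectory escapes with asymptotic directions of all orders.*

*Proof.* Assume first that $M$ is closed. Theorem 4.1, applied to $V/\|V\|$ with $\rho=2t$, gives a Hardy curve $y$ in $M$ with $y'=V(y)/\|V(y)\|$. Since $\|y'\|=1$, property (H1) shows that $\|y\|\to\infty$, and Proposition 2.2 applies. The change of time $d\tau=dt/\|V(y(t))\|$ turns $y$ into a trajectory of $V$.

In general, $\overline M\setminus M$ is closed and semialgebraic. Write it as $\bigcup_i\bigcap_j\{f_{ij}\ge0\}$ with polynomials $f_{ij}$. It is the zero set of the $C^2$ function $g=\prod_i\sum_j\min\{f_{ij},0\}^4$. The map $x\mapsto(x,1/g(x))$ is a semialgebraic $C^2$ diffeomorphism of $M$ onto a closed submanifold of $\mathbb{R}^{k+1}$. The first case applies to the image of $V$. □

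Fields with zeros can be handled by means of the degree. The same argument works near a point, and we shall need this in Section 5.

**Theorem 4.3.** *Let $r>0$ be real, and let $\Omega$ be one of the sets $\{\|x\|\ge r\}$ or $\{0<\|x\|\le r\}$ in $\mathbb{R}^k$. Let $V$ be a continuous semialgebraic field on $\Omega$ without zeros, and let $d$ be the degree of $V/\|V\|$ on the sphere $\|x\|=r$. Consider the equation*
$$y'=\|y\|\,\frac{V(y)}{\|V(y)\|}. \tag{8}$$

*(i) If $\Omega=\{\|x\|\ge r\}$ and $d\ne(-1)^k$, then (8) has a Hardy solution in $\Omega$ with $\|y\|\to\infty$.*

*(ii) If $\Omega=\{0<\|x\|\le r\}$ and $d\ne1$, then (8) has a Hardy solution in $\Omega$ with $y\to0$.*

*Proof.* We may assume that $\|V(x)\|=\|x\|$. Set $\sigma=1$ in case (i) and $\sigma=-1$ in case (ii), and let $\rho=e^{2\sigma t}$. Let $X\subseteq H^k$ be the closed shell between the spheres of radii $r$ and $\rho$.

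Let $E$ be the set of pairs $(x,v)$ such that $\|v\|\le r/2$ if $\|x\|=r$, and $\langle v,x\rangle=2\sigma\rho^2$ if $\|x\|=\rho$. By (H1) and differentiation of $\|y\|^2$, it contains all pairs $(y,y')$.

Suppose that (8) has no solution in $X$, and take $W$ from Corollary 3.2. It has no zero on $X_t$, so its degrees on the two spheres coincide. We compute them using the vectors $v$ of (6).

On the sphere of radius $r$ we have $\langle V(x),V(x)-v\rangle>0$. Thus $W(x)$ is never a negative multiple of $V(x)$, and the degree is $d$. On the sphere of radius $\rho(t)$ we have $\langle-\sigma x,V(x)-v\rangle\ge\rho(t)^2>0$. Thus $W(x)$ is never a negative multiple of $-\sigma x$, and the degree is $(-\sigma)^k$. This contradicts the hypothesis.

So (8) has a solution $y\in X$. Since $\|y'\|=\|y\|$, property (H1) excludes a finite nonzero limit of $\|y\|$. Both assertions follow. □

In particular, let $V$ be a continuous semialgebraic field on $\mathbb{R}^k$ with finitely many zeros. If no trajectory tends to infinity in forward time, then the indices of the zeros add up to $(-1)^k$. This removes the genericity assumption from the theorem of Cima and Llibre [14].

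We turn to set-valued maps.

**Theorem 4.4.** *Let $F:H^k\rightrightarrows H^k$ have a closed semialgebraic graph and nonempty convex values. Assume that, for some $a\in H$,*
$$\|w\|\le a(1+\|x\|)\qquad\text{for all }x\text{ and all }w\in F(x). \tag{9}$$
*Then there is a Hardy curve $y$ with $y'\in F(y)$.*

*Proof.* We may assume $a\ge1$. Set $\rho=\exp(3\int a)$ and restrict $F$ to the ball $X$ of radius $\rho$. Every map $V$ supplied by Proposition 3.3(i) satisfies $\|V\|\le a(1+\rho)<\rho'$, and hence (7). By Theorem 4.1 with $M=\mathbb{R}^k$, the equation $y'=V(y)$ has a solution in $X$. Now apply Proposition 3.3(ii). □

Below, $N_C$ denotes the normal cone to a convex set $C$.

**Corollary 4.5.** *Let $C\subseteq\mathbb{R}^k$ be nonempty, closed, convex and semialgebraic. Let $F:C\rightrightarrows\mathbb{R}^k$ have a closed semialgebraic graph and nonempty convex values, and satisfy (9) with a real constant $a$. Then at least one of the following assertions holds.*

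*(i) The variational inequality $0\in F(x)-N_C(x)$ has a solution.*

*(ii) The inclusion $y'\in F(y)-N_C(y)$ has a Hardy solution in $C$ which escapes with asymptotic directions of all orders.*

*Proof.* Let $\pi$ be the projection onto $C$ and $d_C$ the distance to $C$. The map
$$\widetilde F(x)=F(\pi x)-\big(1+a(1+\|\pi x\|)\big)\,\partial d_C(x)$$
satisfies the hypotheses of Theorem 4.4. Let $y$ be a Hardy curve with $y'\in\widetilde F(y)$.

Whenever $y(t)\notin C$, we have $(d_C\circ y)'(t)\le-1$. So $y$ cannot be eventually outside $C$. Being non-oscillating, it is eventually in $C$, where $\widetilde F\subseteq F-N_C$.

If $y$ is bounded, it converges to some $x\in C$ and $y'\to0$. Then $0\in\widetilde F(x)$, which gives (i). Otherwise Proposition 2.2 gives (ii). □

For such data, solvability therefore follows once the escaping trajectories of the form (1) are excluded. Neither coercivity nor a uniform bound on trajectories is required. The next examples show the limits of these results.

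**Example 4.6.** The field $V(x)=(x_1-x_2,\,x_1+x_2,\,1)$ on $\mathbb{R}^3$ has no zero. Every trajectory off the third axis spirals, and the asymptotic cone of its forward part is the whole plane $x_3=0$. The axis is the only non-oscillating orbit. Thus Theorem 4.2 cannot provide more than one.

**Example 4.7.** The orbits of $V(x)=(1,(1+x_1^2)^{-1/2})$ are the curves $x_2=\operatorname{arsinh}x_1+c$. They escape with $u_1=(1,0)$ and $u_2=(0,1)$. None is semialgebraic, and none stays within bounded distance of a ray. Hence Hardy curves cannot be replaced by semialgebraic curves, and the second-order term in (1) cannot be omitted.

**Example 4.8.** The rotation field on the cylinder $S^1\times\mathbb{R}$ has no zero, and all its trajectories are periodic. So the condition $\chi(M)\ne0$ is needed in Theorem 4.2. The fields $-x$ and $x$ show that the degrees excluded in Theorem 4.3(i) and (ii) must be excluded. By [18] and [21], semialgebraicity cannot simply be dropped.

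## 5. Isolated equilibria of analytic fields

We now apply Theorem 4.3(ii) to a Taylor polynomial of a smooth field, and then correct the resulting Hardy curve to a trajectory of the field itself. Corrections of this type are classical for formal invariant curves (see [9]). Here the curve depends on the Taylor polynomial, so we need a linear estimate whose loss does not depend on the curve.

For a continuous function $f$ on $[t_0,\infty)$, write $\|f\|_m=\sup_{t\ge t_0}e^{mt}\|f(t)\|$.

**Lemma 5.1.** *Let $A\in H^{k\times k}$ satisfy $\|A(t)\|=O(e^{\theta t})$ with $\theta\ge0$, and let $m\in\mathbb{R}$. There is a constant $C$ with the following property. For every large $t_0$ there is a linear operator $S$ which assigns to each continuous $f:[t_0,\infty)\to\mathbb{R}^k$ with $\|f\|_m<\infty$ a solution $z=Sf$ of $z'=Az+f$, and*
$$\|Sf\|_{m-k(\theta+1)}\le C\|f\|_m.$$

*Proof.* We use Perron's unitary triangularization [22], with a transformation whose entries lie in $H[i]$. Such a transformation can also be obtained from the factorization results of [3], [4].

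The complete flags of $\mathbb{C}^k$ form a compact real algebraic manifold, realized by the Hermitian matrices with spectrum $\{1,\dots,k\}$. Its Euler characteristic is $k!$. The system $z'=Az$ induces on it a smooth tangent field, semialgebraic over $H$. By Theorem 4.1, in which (7) is vacuous, this field has a Hardy solution. This solution is a moving flag which is invariant under the system.

Since $H$ is real closed, there is a unitary matrix $U$ over $H[i]$ whose first $j$ columns span the $j$-th space of the flag, for every $j$. The substitution $z=Uw$ gives
$$w'=Bw+U^*f,\qquad B=U^*AU-U^*U'.$$
The matrix $B$ is upper triangular, by invariance of the flag. Since $U'\to0$ by (H1), we have $\|B(t)\|=O(e^{\theta t})$.

Consider a scalar equation $w'=\beta w+\varphi$ with $\beta\in H[i]$ and $\|\varphi\|_l<\infty$. The germ $\operatorname{Re}\beta+l-1$ has constant sign on $[t_0,\infty)$ if $t_0\ge0$ is large. Take $\tau=\infty$ if this sign is positive and $\tau=t_0$ otherwise. A solution is given by
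$$e^{(l-1)t}w(t)=\int_\tau^t\exp\Big(\int_s^t(\beta+l-1)\Big)\,e^{(l-1)s}\varphi(s)\,ds.$$
The first factor in the integral has modulus at most one. Hence $\|w\|_{l-1}\le\|\varphi\|_l$.

Solve the triangular system from the last row upward, taking $l=m-j(\theta+1)$ for $j=0,\dots,k-1$. Each integration loses $1$ in the exponent, and each multiplication by an entry of $B$ loses at most $\theta$. The constants do not depend on $t_0$. Finally put $Sf=\operatorname{Re}(Uw)$. □

**Theorem 5.2.** *Let $V$ be a $C^\infty$ vector field near $0\in\mathbb{R}^k$, with $V(0)=0$ and*
$$\|V(x)\|\ge c\|x\|^\theta \tag{10}$$
*near $0$, for some $c>0$ and some integer $\theta\ge1$. If the index of $V$ at $0$ is different from $1$, then $V$ has a nonconstant trajectory $x$ such that $x(\tau)\to0$ and $x(\tau)/\|x(\tau)\|$ converges as $\tau\to+\infty$.*

By the Łojasiewicz inequality, (10) holds at every isolated zero of a real analytic field.

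*Proof.* Set $n=(k+1)(\theta+1)$ and $m=2n-\theta$, so that $m-k(\theta+1)=n+1$. Let $P$ be the Taylor polynomial of $V$ of degree $2n$. Near $0$ we have $\|V-P\|\le\|V\|/2$. Hence $P$ has the same index as $V$ and satisfies (10) with $c/2$.

Theorem 4.3(ii) gives a nonzero Hardy curve $y\to0$ with
$$y'=\mu P(y),\qquad \mu=\frac{\|y\|}{\|P(y)\|}\in H.$$
Let $u=\lim y/\|y\|$. By (H2), $y'/(\|y\|)'\to u$. Since $\|y'\|=\|y\|$ and $\|y\|$ decreases, it follows that $(\log\|y\|)'\to-1$. Thus
$$\|y(t)\|=e^{-t+o(t)},\qquad \mu(t)=O(e^{\theta t}).$$

We look for a solution of $x'=\mu V(x)$ of the form $x=y+z$. This means
$$z'=Az+g(t,z),\qquad A=\mu\,DP(y),\qquad g(t,z)=\mu\big[V(y+z)-P(y)-DP(y)z\big].$$
The matrix $A$ satisfies the hypotheses of Lemma 5.1. Taylor's formula gives $V-P=O(\|x\|^{2n+1})$ and $DV-DP=O(\|x\|^{2n})$. So there is a constant $C_1$ such that, for large $t$ and $\|z\|\le e^{-nt}$,
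$$\|g(t,0)\|\le C_1e^{-mt},\qquad \|D_zg(t,z)\|\le C_1e^{(\theta-n)t}.$$
On the unit ball of the norm $\|\cdot\|_n$ we therefore have
$$\|g(\cdot,z)\|_m\le2C_1,\qquad \|g(\cdot,z)-g(\cdot,\tilde z)\|_m\le C_1\|z-\tilde z\|_n.$$

The operator of Lemma 5.1 satisfies $\|Sf\|_n\le e^{-t_0}\|Sf\|_{n+1}\le Ce^{-t_0}\|f\|_m$. For large $t_0$, the map $z\mapsto Sg(\cdot,z)$ is thus a contraction of this unit ball. Let $z$ be its fixed point.

Since $n\ge2$, we have $z=o(\|y\|)$. Hence $x=y+z$ is eventually nonzero, tends to $0$, and satisfies $x/\|x\|\to u$. In the time $\tau=\int\mu\,dt$ it is a trajectory of $V$. By uniqueness of solutions it cannot reach the equilibrium in finite time, so $\tau\to+\infty$. □

For these smooth fields we obtain a limiting direction, and we do not claim that the trajectory is non-oscillating.

**Corollary 5.3.** *Let $0$ be an isolated zero of a real analytic field $V$ on an open subset of $\mathbb{R}^k$, or more generally a zero of a $C^\infty$ field satisfying (10).*

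*(i) If $k$ is odd, some nonconstant trajectory tends to $0$, with a limiting direction, as $\tau\to+\infty$ or as $\tau\to-\infty$.*

*(ii) If $0$ is Lyapunov stable, its index is $(-1)^k$.*

*(iii) If $k$ is odd and the flow preserves a measure with a positive continuous density, then $0$ is Lyapunov unstable.*

*Proof.* Let $d$ be the index of $V$. The index of $-V$ is $(-1)^kd$. If $k$ is odd, these two numbers cannot both equal $1$, and Theorem 5.2 gives (i).

If $d\ne(-1)^k$, Theorem 5.2 applied to $-V$ gives a nonconstant trajectory of $V$ tending to $0$ as $\tau\to-\infty$. This is incompatible with stability, which proves (ii).

For (iii), suppose that $0$ is stable. Then $d=-1$ by (ii). By Theorem 5.2, the trajectory of some point $x_0\ne0$ tends to $0$ in forward time. Let $\phi_\tau$ be the flow. By stability, there is a bounded, open, forward invariant neighborhood $G$ of $0$ whose closure lies in the domain of $V$ and does not contain $x_0$.

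For $\tau>0$, the subset $\phi_\tau(G)$ of $G$ has the same finite measure as $G$, so it is dense in $G$. By compactness, $\phi_\tau(\overline G)=\overline G$. For large $\tau$ we have $\phi_\tau(x_0)\in G$. Injectivity of $\phi_\tau$ then gives $x_0\in\overline G$, a contradiction. □

For analytic fields in dimension three, the existence of a trajectory tending to $0$ in (i) is due to Brunella [11], who used desingularization. Assertion (iii) was proved by Kozlov and Treschev [20] when $V$ has a quasihomogeneous truncation with an isolated zero.

**Example 5.4.** The planar center $V(x)=(-x_2,x_1)$ is stable and preserves area, and no nonconstant trajectory tends to $0$. So (i) and (iii) require $k$ to be odd. Condition (10) cannot be omitted either. A flat $C^\infty$ counterexample to (iii) is given in [20], and for $k\ge3$ an isolated stable zero of a $C^\infty$ field can have any index [8].

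## References

[1] S. Adly, D. Goeleven, M. Théra: Recession mappings and noncoercive variational inequalities, Nonlinear Anal. 26 (1996) 1573–1603.

[2] M. Aschenbrenner, L. van den Dries: H-fields and their Liouville extensions, Math. Z. 242 (2002) 543–588.

[3] M. Aschenbrenner, L. van den Dries, J. van der Hoeven: Asymptotic Differential Algebra and Model Theory of Transseries, Ann. of Math. Studies 195, Princeton University Press, Princeton (2017).

[4] M. Aschenbrenner, L. van den Dries, J. van der Hoeven: Maximal Hardy fields, arXiv:2304.10846; The theory of maximal Hardy fields, arXiv:2408.05232.

[5] J.-P. Aubin, H. Frankowska: Set-Valued Analysis, Birkhäuser, Basel (1990).

[6] A. Auslender, M. Teboulle: Asymptotic Cones and Functions in Optimization and Variational Inequalities, Springer, New York (2003).

[7] J. Bochnak, M. Coste, M.-F. Roy: Real Algebraic Geometry, Springer, Berlin (1998).

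[8] C. Bonatti, J. Villadelprat: The index of stable critical points, Topology Appl. 126 (2002) 263–271.

[9] P. Bonckaert: Smooth invariant curves of singularities of vector fields on $\mathbb{R}^3$, Ann. Inst. H. Poincaré Anal. Non Linéaire 3 (1986) 111–183.

[10] F. E. Browder: The fixed point theory of multi-valued mappings in topological vector spaces, Math. Ann. 177 (1968) 283–301.

[11] M. Brunella: Instability of equilibria in dimension three, Ann. Inst. Fourier 48 (1998) 1345–1357.

[12] F. Cano, R. Moussu, J.-P. Rolin: Non-oscillating integral curves and valuations, J. Reine Angew. Math. 582 (2005) 107–141.

[13] A. Cellina: Approximation of set valued functions and fixed point theorems, Ann. Mat. Pura Appl. 82 (1969) 17–24.

[14] A. Cima, J. Llibre: Bounded polynomial vector fields, Trans. Amer. Math. Soc. 318 (1990) 557–579.

[15] T. Do, A. Jentzen, B. Kuckuck: On the gradient conjecture at infinity: Finite spherical length for gradient trajectories of definable potentials, arXiv:2610.29211.

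[16] M. Dudík, R. E. Schapire, M. Telgarsky: Convex analysis at infinity: An introduction to astral space, arXiv:2205.03260.

[17] N. Hadjisavvas, D. T. Luc: Second-order asymptotic directions of unbounded sets with application to optimization, J. Convex Analysis 18 (2011) 181–202.

[18] G. S. Jones, J. A. Yorke: The existence and nonexistence of critical points in bounded flows, J. Differential Equations 6 (1969) 238–246.

[19] T. Karimov, J. Ouaknine, J. Worrell: Termination is decidable for linear constraint loops over the reals, arXiv:2612.11770.

[20] V. V. Kozlov, D. V. Treschev: Instability of isolated equilibria of dynamical systems with invariant measure in spaces of odd dimension, Math. Notes 65 (1999) 565–570.

[21] K. Kuperberg, C. Reed: A rest point free dynamical system on $\mathbb{R}^3$ with uniformly bounded trajectories, Fund. Math. 114 (1981) 229–234.

[22] O. Perron: Über eine Matrixtransformation, Math. Z. 32 (1930) 465–473.

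[23] M. Rosenlicht: Hardy fields, J. Math. Anal. Appl. 93 (1983) 297–311.

[24] Non-oscillation of gradient trajectories for definable potentials, preprint, arXiv:2612.33902.
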